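# Clock-Dependent Probabilistic Timed Automata: Almost-Sure Reachability Is Undecidable with Three Clocks, and Time-Bounded Reachability with One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clock-dependent probabilistic timed automaton, branching probabilities may be affine functions of the clocks. Sproston proved that comparing the maximum reachability probability with a threshold is undecidable for three clocks. We strengthen this theorem in two directions. First, for any fixed $\varepsilon\in(0,1)$, no algorithm separates the automata in which some strategy reaches the target with probability 1 from those in which every strategy does so with probability at most $\varepsilon$. This holds with three clocks and less than one unit of total time. In particular, almost-sure reachability is undecidable. Second, it is undecidable whether the maximum probability of reaching the target within one time unit is strictly greater than $1/16$, even with a single clock that every edge resets. Without the deadline, the problem for this class is known to be solvable in polynomial time.

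## 1 Introduction

Many systems combine timing constraints with random behaviour. Probabilistic timed automata [7] model them by adding discrete random branching to timed automata [2]. The chance that an action succeeds often depends on how much time is spent on it. To express this, Sproston [12] introduced *clock-dependent probabilistic timed automata* (cdPTAs), whose branching probabilities vary with the clock values.

The main theorem of [12] states that the maximal reachability problem is undecidable for cdPTAs with three clocks. Its proof turns on whether a probability is exactly $1/4$ or slightly smaller, and it uses an unbounded amount of time. This leaves several possible routes to decidability.

One route is to ask only a qualitative question. In [12] such questions are conjectured to be decidable when probabilities are bounded away from 0, and the general case is left open. A second route is to approximate the probability. The region-graph method of [12] gives conservative bounds, but no guarantee on their error. A third is to bound the total time, which makes several other problems about timed automata decidable [10]. A fourth is to use fewer clocks. Quantitative and qualitative reachability can be solved in polynomial time for one-clock cdPTAs that are *initialised*, meaning that the clock takes an integer value between any two clock-dependent edges [13]. Another one-clock subclass is studied in [14].

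In this paper we establish limits on all four routes. After recalling the model (Section 2), we show that almost-sure reachability is undecidable for three clocks, even if the total time stays below 1 (Section 3). The reduction yields either a strategy that succeeds with probability 1 or a maximum probability of at most $\varepsilon$, so it also rules out approximation. We then show that one clock suffices for undecidability of the strict threshold problem when the target must be reached by a deadline (Section 4). The clock is reset by every edge, so these automata are initialised. Viewed as a second clock, the deadline is never reset and occurs in no probability.

Several ingredients come from earlier work. Comparing numbers by racing rare events, and repeating a simulation to amplify a gap, go back to Freivalds [6] and to Condon and Lipton [5]. Random checks that penalise a squared timing error are used in [1, 12]. Scaling a counter encoding at each step, so that a computation fits into bounded time, is used in [4]. The possible importance of forced convergence of clock values [3] for qualitative problems was pointed out in [12].

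## 2 Clock-Dependent Probabilistic Timed Automata

**Syntax and semantics.** A cdPTA has finitely many locations, including an initial location and some target locations, and finitely many clocks. Each location has an *invariant*, which is a conjunction of comparisons between clocks and natural numbers. Each *edge* has a source location, a *guard* of the same form, and finitely many *outcomes*. An outcome consists of a set of clocks to reset, a successor location and a probability. Our probabilities are affine functions of the clocks with rational coefficients, and they form a distribution at every valuation that satisfies the guard. This is a special case of the piecewise linear dependencies of [12].

A state is a location together with a clock valuation that satisfies its invariant. Initially all clocks are 0. In a *move*, all clocks increase by a delay $\delta\ge0$ that the invariant permits, and then an edge whose guard holds is taken. The outcome is drawn using the clock values after the delay and before the reset. A *strategy* maps each finite history to a finitely supported distribution over moves.

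In every automaton below, the invariants consist of upper bounds on all clocks. Every location has an edge, every guard equals the invariant of its source, and every outcome respects the invariant of its successor. The standing assumptions of [12] therefore hold, and a delay of 0 is always possible.

**Reachability problems.** Let $\mathbb P^{\max}$ be the supremum, over strategies, of the probability of reaching a target location.

- The *maximal reachability problem* asks whether $\mathbb P^{\max}\ge\theta$, or whether $\mathbb P^{\max}>\theta$, for a rational $\theta$.
- The *almost-sure reachability problem* asks whether some strategy reaches the target with probability 1.
- The *time-bounded* problem concerns $\mathbb P^{\max}_{\le1}$, the supremum of the probability of reaching the target with total delay at most 1.

*Example 1.* Take one clock $x$, reset by every outcome, and the invariant $x\le1$ everywhere. Let Win be the target and Lose a sink. Location Lin has one edge, which leads to Win with probability $x$. Location Quad has one edge, which leads to Lin with probability $x$. The remaining probability goes to Lose. Suppose that $s\le1$ time units remain before the deadline. The maximum probability of success is then $s$ from Lin, and $\max_{0\le\delta\le s}\delta(s-\delta)=s^2/4$ from Quad. Thus the remaining time can be measured although no clock records it. ∎

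**Two-counter machines.** A two-counter machine $\mathcal M$ has finitely many control states and transitions. A transition increments a counter, decrements a counter that must be positive, or checks that a counter is zero. The machine *halts* if it has a run from $q_{\rm init}$, with both counters 0, to $q_{\rm halt}$. Halting is undecidable [9]. We may assume that both counters are 0 whenever $q_{\rm halt}$ is reached.

## 3 Undecidability of Almost-Sure Reachability for cdPTAs

**Theorem 1.** *Given a two-counter machine $\mathcal M$ and a rational $\varepsilon\in(0,1)$, one can compute a cdPTA with three clocks $x_1,x_2,y$, in which $y$ is never reset and every invariant implies $y<1$, such that:*

1. *if $\mathcal M$ halts, some strategy reaches the target with probability 1;*
2. *otherwise, $\mathbb P^{\max}\le\varepsilon$.*

Taking $\varepsilon$ small enough gives the following consequences.

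**Corollary 1.** *For three-clock cdPTAs, even with total time less than 1, almost-sure reachability is undecidable, as is the question whether $\mathbb P^{\max}=1$. Both forms of the maximal reachability problem are undecidable for every fixed rational $\theta\in(0,1)$. No algorithm approximates $\mathbb P^{\max}$ within any fixed additive error smaller than $1/2$.*

The automaton makes repeated attempts to verify a certificate that $\mathcal M$ halts. Attempts use up time, and verification becomes more accurate as $y$ approaches 1. A correct certificate is accepted with probability bounded below in every attempt. If there is no certificate, the acceptance probabilities have a small sum.

**Affine programs.** An *affine program* is a finite directed graph with a start vertex and a final vertex, the latter having no outgoing arcs. Each arc carries a map $\xi\mapsto\alpha\xi+\beta$, where $\alpha$ is a product of integer powers of 2, 3 and 5, and $\beta\in\{-1,0,1\}$. A *solution* is a path from the start vertex to the final vertex whose maps, applied in order, take 0 to 0.

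**Proposition 1.** *From $\mathcal M$ one can compute an affine program with the following properties. If $\mathcal M$ halts, there is a solution along which $\xi$ is never negative. Otherwise there is no solution.*

We use this proposition only as a tool. A closely related result, due to Quartz, Shevchenko, De Sterck and Liu [11], is that one cannot decide whether some product of given nonsingular $2\times2$ integer matrices maps one given line to another. We need the particular form above, so the appendix gives a direct proof. Fix the program provided by Proposition 1.

**Levels.** Unless stated otherwise, every invariant is $y<1\wedge x_1\le1\wedge x_2\le1$. Define the *current level* $\nu$ and the *stored levels* $n_1,n_2$ by
$$2^{-\nu}=\frac{1-y}{2},\qquad 2^{-n_i}=\frac{1-y+x_i}{2}.$$
Reachable states satisfy $x_i\le y$, so $1\le n_i\le\nu$. A delay leaves $n_1$ and $n_2$ unchanged, and can raise $\nu$ to any larger real number. Nothing lowers $\nu$. Resetting $x_i$ has the effect $n_i:=\nu$.

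The right-hand sides above are affine in the clocks and lie in $[0,1]$ throughout the invariant. Hence one edge can *toss* any level $z\in\{\nu,n_1,n_2\}$, giving heads with probability $2^{-z}$. The strategy may raise $\nu$ between tosses, after seeing their results.

**Races.** Let $\varphi$ be a linear form in $n_1,n_2,\nu$ with integer coefficients. Write $\varphi=\varphi^+-\varphi^-$, where $\varphi^+$ and $\varphi^-$ have non-negative coefficients and no variable in common. The module $\mathrm{Race}(\varphi)$ repeats the following iteration until it fails or passes.

1. Toss each level as many times as its coefficient in $\varphi^+$, and then toss $n_1$ once more. If all these tosses give heads, the race *fails*.
2. Otherwise, toss each level as many times as its coefficient in $\varphi^-$, and then toss $n_1$ once more. If all these tosses give heads, the race *passes*.

This needs finitely many locations. The outcome that completes a pass may reset a clock. The extra toss of $n_1$ ensures that the strategy is never confident that this reset is about to happen.

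**Lemma 1.** *Suppose that $\mathrm{Race}(\varphi)$ is entered with $n_1\ge n$.*

1. *If all tosses are made at one instant, at which $\varphi=0$, then the race ends almost surely and passes with probability at least $1/3$.*
2. *For every strategy and every $\Delta>0$, the probability that the race passes with $\varphi\le-\Delta$ at its last toss is at most $2^{-\Delta}+2^{-n}$.*

*Proof.* At fixed levels, the two series of tosses give only heads with respective probabilities
$$f=2^{-\varphi^+-n_1}\quad\text{and}\quad p=2^{-\varphi^--n_1}=2^{\varphi}f.$$
In part (1) we have $0<f=p\le1/2$. The race therefore ends almost surely, and it passes with probability $(1-p)/(2-p)\ge1/3$.

For part (2), call an instant *bad* if $\varphi\le-\Delta$. During the race the stored levels are constant and $\nu$ does not decrease.

*Case 1: the coefficient of $\nu$ in $\varphi$ is non-negative.* Then $p$ is constant, and the bad instants form an initial segment, which we may assume non-empty. Modify the strategy so that, when it would first leave this segment, it uses delay 0 from then on. Runs that pass at a bad instant are unaffected.

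Under the modified strategy all instants are bad. If $\nu$ occurs in $\varphi$, each toss of $\nu$ gives heads with at least the probability it has at the level where $\varphi=-\Delta$. Whether or not $\nu$ occurs, each iteration therefore fails with conditional probability at least $2^\Delta p$. It passes with conditional probability at most $p$. Summing over iterations gives $\Pr(\text{pass})\le2^{-\Delta}\Pr(\text{fail})\le2^{-\Delta}$.

*Case 2: the coefficient of $\nu$ is negative.* Then $f$ is constant, and the bad instants form a final segment. Condition on the history just before the first toss made at a bad instant. The last toss of the current iteration has not yet been made, so this iteration passes with probability at most $2^{-n_1}\le2^{-n}$. Each later iteration fails with conditional probability $f$ and passes with conditional probability at most $2^{-\Delta}f$. Together, the later iterations contribute at most $2^{-\Delta}$. ∎

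**Assignments.** Let $L$ be a rational linear form in $n_1,n_2$. Choose an integer $k\ge1$ such that $kL$ has integer coefficients. The module $n_i:=L$ runs $\mathrm{Race}(k(\nu-L))$ and then $\mathrm{Race}(k(L-\nu))$. It resets $x_i$ when the second race passes.

If $L\ge\nu$ on entry, the strategy can wait until $\nu=L$ and then use no further delay. This performs the assignment exactly, with probability at least $1/9$.

Call a pass of $\mathrm{Race}(\varphi)$ *$\Delta$-accurate* if $\varphi>-\Delta$ at its last toss. If both passes of an assignment are $\Delta$-accurate, then $\nu>L-\Delta$ at the first and $\nu<L+\Delta$ at the second. Since $\nu$ does not decrease, the value stored is within $\Delta$ of $L$.

**Simulating an arc.** Introduce coordinates $(u,w)$ by
$$n_1=u+w,\qquad n_2=u+7w.$$
The pair represents the program value $\xi=u/w$. Choose an integer $\Lambda$ such that, on every arc, $\Lambda\alpha$ is an integer and $\Lambda\ge7+1/\alpha$. An arc $e$ carrying $\xi\mapsto\alpha\xi+\beta$ corresponds to the integer linear map
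$$A_e(u,w)=(u',w')=(\Lambda\alpha u+\Lambda\beta w,\ \Lambda w).$$

The new first level $n_1'=u'+w'$ is a rational linear form in $n_1,n_2$. The forms $n_1'=\Lambda(\alpha u+(\beta+1)w)$ and $n_2=u+7w$ are linearly independent, because $7\alpha\notin\{0,1,2\}$. Hence $n_2'=u'+7w'$ is a rational linear form in $n_1',n_2$. We simulate $e$ by the corresponding assignment to $n_1$, followed by the corresponding assignment to $n_2$.

Suppose that $w>0$ and $\xi'=\alpha\xi+\beta\ge0$. Then
$$n_2=w\Big(\frac{\xi'-\beta}{\alpha}+7\Big)\le\Lambda w(\xi'+1)=n_1'\le n_2'.\tag{1}$$
So if $\nu=n_2$ beforehand, both assignments can be performed exactly, and afterwards $\nu=n_2'$.

All the maps involved are linear, and there are finitely many arcs. We can therefore compute an integer $C\ge2$ with two properties, both stated in the maximum norm:

- every $A_e$ has operator norm at most $C$;
- for every $\Delta>0$, if the four passes simulating $e$ are $\Delta$-accurate, then the resulting pair is within $C\Delta$ of $A_e(u,w)$.

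**Attempts.** An *attempt at level $n$* starts with $n_1=n_2=\nu=n$ and proceeds as follows.

1. Run $n_2:=7n_1$ and go to the start vertex. If the assignment is exact, then $(u,w)=(0,n)$.
2. At a non-final vertex, the strategy chooses an outgoing arc. With probability $1-C^{-4}$ the attempt fails. Otherwise the arc is simulated and followed. If the vertex has no outgoing arc, the attempt fails.
3. At the final vertex, run $\mathrm{Race}(7n_1-n_2)$ and then $\mathrm{Race}(n_2-7n_1)$. If both pass, the attempt *succeeds* and enters the target, which has a self-loop.

The failure of any race is a failure of the attempt. Note that $7n_1-n_2=6u$.

**Lemma 2.** *One can compute a positive integer $D$ such that the following hold.*

1. *If $\mathcal M$ halts, there is $p_0>0$ such that, for every $n\ge1$, some strategy makes an attempt at level $n$ end almost surely and succeed with probability at least $p_0$.*
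2. *Otherwise, under every strategy, an attempt at level $n$ succeeds with probability at most $D/n^2$.*

*Proof.* (1) Take a solution with $T$ arcs along which $\xi\ge0$. By (1), the strategy can follow it with exact assignments, ending with $u=0$. There are $4T+4$ races, so Lemma 1(1) allows $p_0=C^{-4T}3^{-4T-4}$.

(2) Put $T_n=\lfloor\log_C\sqrt n\rfloor$ and $\Delta=\sqrt n/(3C)$. Suppose that an attempt succeeds along a path with $T\le T_n$ arcs, and that all its passes are $\Delta$-accurate.

The path is not a solution, and the maps $A_e$ are integral. Applying them exactly to $(0,n)$ therefore gives a first coordinate that is a non-zero integer multiple of $n$. The actual final value of $u$ differs from that coordinate by at most
$$C\Delta(1+C+\dots+C^T)\le2C^{T+1}\Delta.$$
The last two races give $|u|<\Delta$. Thus $n<3C^{T+1}\Delta\le n$, a contradiction.

A successful attempt must therefore either survive the random choice in step 2 at least $T_n+1$ times, or pass one of its first $4T_n+4$ races inaccurately. Throughout the attempt we have $n_1\ge n$. By Lemma 1(2), the probability of success is at most
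$$C^{-4(T_n+1)}+(4T_n+4)(2^{-\Delta}+2^{-n})\ \le\ n^{-2}+8n\,2^{-\sqrt n/(3C)}.$$
Here we used $T_n+1\le n$ and $\Delta\le n$. Since $\exp(z)\ge z^6/720$ for $z\ge0$, the right-hand side is at most $D/n^2$ for $D=1+5760(5C)^6$. ∎

It remains to stop the strategy from making arbitrarily many attempts at nearly the same level.

*Proof (of Theorem 1).* Add two locations, Wait and Gate. The initial location is Wait. Every failure of an attempt leads to Wait and resets $x_1$. The only edge of Wait resets $x_2$ and leads to Gate.

The invariant of Gate also requires $x_2\le0$, so no time passes there. With $\rho=\varepsilon/D$, the only edge of Gate has these outcomes:

- with probability $\rho x_1/2$, reset $x_1$ and start an attempt;
- with probability $(1-\rho)x_1/2+(1-y)/2$, reset $x_1$ and return to Wait;
- with the remaining probability, stay in Gate.

Suppose that Wait is entered at current level $a$ and left at current level $b$. In Gate we then have $x_1/2=2^{-a}-2^{-b}$ and $(1-y)/2=2^{-b}$. So Gate is left almost surely, and an attempt at level $b$ starts with probability
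$$\rho\,(1-2^{a-b})\le\rho\,(b-a).$$

If $\mathcal M$ halts, let the strategy raise the level by 1 on each visit to Wait and play each attempt as in Lemma 2(1). After each visit it almost surely either succeeds or returns to Wait. It succeeds with conditional probability at least $\rho p_0/2$. Hence the target is reached with probability 1.

If $\mathcal M$ does not halt, fix any strategy. Let $a_j$ and $b_j$ be the levels at the beginning and end of the $j$th visit to Wait. On every run, the intervals $[a_j,b_j]$ lie in $[1,\infty)$ and have disjoint interiors. By Lemma 2(2), the probability of reaching the target is at most
$$\mathbb E\Big[\sum_j\rho\,(b_j-a_j)\frac{D}{b_j^2}\Big]\le\varepsilon\int_1^\infty\frac{dz}{z^2}=\varepsilon.\qquad∎$$

## 4 Undecidability of Time-Bounded Reachability with One Clock

**Theorem 2.** *It is undecidable whether $\mathbb P^{\max}_{\le1}>1/16$ for cdPTAs with one clock $x$, even if every outcome resets $x$ and every guard and invariant is $x\le1$.*

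The deadline can be expressed by adding a clock $y$, never reset, and conjoining $y\le1$ to all guards and invariants. This does not change the value, since a move past the deadline gains nothing and delay 0 is always available.

**Corollary 2.** *The strict maximal reachability problem is undecidable for two-clock cdPTAs in which one clock is reset by every outcome, while the other is never reset and occurs in no probability.*

In these automata no clock carries information from one move to the next probability. We store the counters in the total elapsed time, and measure it as in Example 1.

**Encoding runs.** Associate the primes 2 and 3 with the two counters of $\mathcal M$. For a transition $e$ acting on the counter with prime $p$, define a multiplier and a set of primes:

| Transition $e$ | $\kappa(e)$ | $S(e)$ |
|---|---|---|
| increment | $5p$ | $\{2,3,5\}$ |
| decrement | $5/p$ | $\{2,3,5\}$ |
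| zero check | $5$ | $\{2,3,5\}\setminus\{p\}$ |

Let $e_1,\dots,e_k$ be a path from $q_{\rm init}$ in the control graph, and put $M_i=\kappa(e_1)\cdots\kappa(e_i)$, with $M_0=1$. If the first $i$ transitions form a run ending with counter values $a,b$, then $M_i=2^a3^b5^i$. Induction on $i$ gives the following criterion.

> $(*)$ The path is a run of $\mathcal M$ if and only if every $M_i$ is a product of primes from $S(e_i)$.

Products may repeat a prime or be empty. The automaton will traverse the run backwards, representing its $i$th configuration at elapsed time $1/M_i$.

**The automaton.** We include Win, Lose, Lin and Quad from Example 1, with self-loops on Win and Lose. The only target is Win, and the initial location is Start.

Each bracket in the table is one edge, written as a list of pairs "probability : successor". Unlisted probability goes to Lose. For $\kappa\in[5/3,15]$, write $h=1/\kappa$ and $c_\kappa=1-(1-h)^2$.

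| Location | Edges |
|---|---|
| Idle | $[\tfrac1{16}:\mathrm{Win},\ \tfrac14:\mathrm{Quad}]$ |
| End | $[\tfrac1{16}:\mathrm{Win}]$ |
| Prize | $[\tfrac{1+2^{-24}}{16}:\mathrm{Win}]$ |
| $\mathrm{Mul}(\kappa,l)$ | $[c_\kappa:l,\ \tfrac{(1-h)^2+hx}{8}:\mathrm{Lin},\ \tfrac{(1-h)x}{8}:\mathrm{Win}]$ |
| $\mathrm{Test}_S$ | $[1:\mathrm{End}]$; and $[1:\mathrm{Mul}(p,\mathrm{Test}_S)]$ for each $p\in S$ |
| control state $q$ | $[1:\mathrm{Lose}]$; $[1:\mathrm{End}]$ if $q=q_{\rm init}$; and $[\tfrac12:\mathrm{Test}_{S(e)},\ \tfrac12:\mathrm{Mul}(\kappa(e),q')]$ for each transition $e$ from $q'$ to $q$ |
| Bonus | $[1:\mathrm{Prize}]$; and $[2^{-36}:\mathrm{Mul}(5,\mathrm{Bonus}),\ 1-2^{-36}:\mathrm{Idle}]$ |
| Start | $[\tfrac14:q_{\rm halt},\ \tfrac14:\mathrm{Bonus},\ \tfrac x{32}:\mathrm{Win},\ \tfrac x{32}:\mathrm{Lin}]$ |

Only the finitely many Mul locations referred to in the table are included. The listed probabilities of a Mul edge sum to $c_\kappa+((1-h)^2+x)/8$. This is at most 1, because $(1-h)^2\ge4/25>1/7$. We also have $1/8<c_\kappa\le21/25$.

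**Gains.** Let $V(l,s)$ be the maximum probability of reaching Win from $l$, with $x=0$, within $s\in[0,1]$ time units. Conditioning on the first move gives, for $l\ne\mathrm{Win}$,
$$V(l,s)=\max_{\text{edges of }l}\ \sup_{0\le\delta\le s}\ \sum_{l'}P_\delta(l')\,V(l',s-\delta),$$
where $P_\delta$ is the distribution of the edge at $x=\delta$. The function $V(l,\cdot)$ is non-decreasing. Hence delay 0 is optimal for any edge with constant probabilities.

For elapsed time $t\in[0,1]$, define the *gain*
$$G(l,t)=16\,V(l,1-t)-1-(1-t)^2.$$
This is a bounded function. If all edges of a location have constant probabilities, its gain is the maximum, over those edges, of the expected gain of the successor at the same time. Using Example 1, we obtain
$$G(\mathrm{Idle},t)=0,\qquad G(\mathrm{Lose},t)\le-1,$$
$$G(\mathrm{End},t)=-(1-t)^2,\qquad G(\mathrm{Prize},t)=2^{-24}-(1-t)^2.$$

The next lemma shows that a Mul edge asks the strategy to multiply the elapsed time by $\kappa$, and charges it for any error.

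**Lemma 3.** *We have*
$$G(\mathrm{Mul}(\kappa,l),t)=\sup_{t\le t'\le1}\big[c_\kappa\,G(l,t')-(t-t'/\kappa)^2\big],\tag{2}$$
$$\mathbb P^{\max}_{\le1}=\frac1{16}+\frac1{64}\sup_{0\le t\le1}\big[G(q_{\rm halt},t)+G(\mathrm{Bonus},t)\big].\tag{3}$$

*Proof.* For (2), put $\delta=t'-t$ and $r=1-t'$. Sixteen times the value of taking the Mul edge after delay $\delta$ is
$$c_\kappa\big(1+r^2+G(l,t')\big)+2\big((1-h)^2+h\delta\big)r+2(1-h)\delta.$$
Expanding shows that this equals
$$c_\kappa G(l,t')+1+(r+\delta)^2-\big((1-h)(1-r)-\delta\big)^2.$$
Since $r+\delta=1-t$ and $(1-h)(1-r)-\delta=t-ht'$, equation (2) follows.

For (3), the value of leaving Start at time $t$ is
$$\frac{1+(1-t)^2+t+t(1-t)}{32}+\frac{G(q_{\rm halt},t)+G(\mathrm{Bonus},t)}{64}.$$
The first numerator equals 2. ∎

Call a location *checking* if it is a control state, a Test location, or of the form $\mathrm{Mul}(\kappa,l)$ with $l$ one of these. All gains at checking locations are at most 0. Indeed, suppose their supremum $g$ were positive. By (2), every checking Mul location would have gain at most $21g/25$. The same bound would then hold at Test locations and at control states, a contradiction.

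**Lemma 4.** *Let $m\ge1$ be an integer and let $2^{-m}\le t\le1$. If $G(q_{\rm halt},t)>-2^{-12(m+1)}$, then $\mathcal M$ halts.*

*Proof.* Put $\eta=2^{-12(m+1)}$ and $d=2^{-2m-6}$. Then $d^2=16^{2m}\eta$ and $d\le t^2/64$.

We build a tree of pairs $(l,\tau)$, where $l$ is a control state or a Test location, with root $(q_{\rm halt},t)$. The *depth* of a node is the number of Mul edges taken to reach it. We maintain the following bounds at depth $j$: the gain exceeds $-16^j\eta$ at a control state, and exceeds $-2\cdot16^j\eta$ at a Test location.

At a node $(l,\tau)$ of depth $j<2m$, choose an edge that attains its gain. This is not the edge to Lose, since $2\cdot16^j\eta<d^2<1$. If it is the edge to End, the branch stops, and $|1-\tau|<d$.

Otherwise, each successor is a checking location and has probability at least $1/2$. Since checking gains are non-positive, each successor has gain greater than $-2\cdot16^j\eta$ at time $\tau$. (At a Test location the successor has probability 1.) A Test successor becomes a child at the same time and depth. For a successor $\mathrm{Mul}(\kappa,l')$, equation (2) and $c_\kappa>1/8$ provide a time $\tau'\in[\tau,1]$ with
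$$|\tau-\tau'/\kappa|<d,\qquad G(l',\tau')>-16^{j+1}\eta.$$
We add $(l',\tau')$ as a child of depth $j+1$.

Each Mul step gives $\tau'\ge\frac53(\tau-d)\ge\frac32\tau$. A node of depth $2m$ would have time at least $(9/4)^m2^{-m}>1$. So every branch stops at End before that depth.

Consider a branch from a node at time $\tau$ to End, and let $M$ be the product of its multipliers. Each multiplier is at least $5/3$, so
$$|\tau-1/M|\le d\big(1+\tfrac35+(\tfrac35)^2+\cdots\big)=\tfrac52d.$$
Since $\tau\ge t$, it follows that $M\le2/t$.

Read backwards, the branch of control states is a path $e_1,\dots,e_k$ from $q_{\rm init}$ to $q_{\rm halt}$. Two branches leave the node at which $e_i$ was chosen. One has product $M_i$. The other is a Test branch, whose product $M_i'$ is a product of primes from $S(e_i)$. Therefore
$$|M_i-M_i'|=M_iM_i'\,\Big|\frac1{M_i}-\frac1{M_i'}\Big|\le\frac4{t^2}\cdot5d\le\frac{20}{64}<\frac13.$$
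If $M_{i-1}$ is an integer, then $M_i$ is an integer multiple of $1/2$ or of $1/3$, so it equals the integer $M_i'$. By induction, $M_i=M_i'$ for all $i$. By $(*)$, the path is a halting run. ∎

**Lemma 5.** *For every integer $k\ge0$ we have $G(\mathrm{Bonus},5^{-k})>0$. Conversely, if $G(\mathrm{Bonus},t)>0$, then there is an integer $m\ge1$ with $t\ge2^{-m}$ and $G(\mathrm{Bonus},t)\le2^{-12(m+1)}$.*

*Proof.* Write $B(t)=G(\mathrm{Bonus},t)$. By (2),
$$B(t)=\max\Big\{2^{-24}-(1-t)^2,\ \ 2^{-36}\sup_{t\le t'\le1}\big[c_5B(t')-(t-t'/5)^2\big]\Big\}.$$
The first claim follows by induction on $k$, taking $t'=5t$.

Suppose that $B(t)>0$ and that the first term does not attain the maximum. The supremum then equals $2^{36}B(t)$. As $c_5<1$, some $t'$ makes the bracket at least $c_5\,2^{36}B(t)$. For this $t'$,
$$B(t')\ge2^{36}B(t),\qquad (t-t'/5)^2\le B(t').$$
Since $B$ is bounded, repeating this step eventually reaches a time at which the first term attains the maximum.

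Number the times obtained in reverse order, as $t_0,\dots,t_k=t$. Then
$$1-t_0\le2^{-12},\qquad B(t_j)\le2^{-24-36j},\qquad |t_j-t_{j-1}/5|\le2^{-12-18(j-1)}\quad(j\ge1).$$
Hence
$$5^kt\ \ge\ 1-2^{-12}-\sum_{j\ge1}5^j\,2^{-12-18(j-1)}\ \ge\ \tfrac12.$$
Take $m=3k+1$. Then $t\ge2^{-m}$ and $B(t)\le2^{-24-36k}=2^{-12(m+1)}$. ∎

*Proof (of Theorem 2).* By (3), it suffices to show that $\mathcal M$ halts if and only if $G(q_{\rm halt},t)+G(\mathrm{Bonus},t)>0$ for some $t$.

Suppose that $\mathcal M$ has a halting run of length $k$, through control states $q_0,\dots,q_k$. If $M$ is a product of primes from $S$, then $G(\mathrm{Test}_S,1/M)=0$, by (2) and induction on the number of factors. Using $(*)$ and (2), induction on $i$ now gives $G(q_i,1/M_i)=0$. The final counters are 0, so $M_k=5^k$. By Lemma 5, the sum of the two gains is positive at $t=5^{-k}$.

Conversely, suppose that the sum is positive at $t$. Since $G(q_{\rm halt},t)\le0$, we have $G(\mathrm{Bonus},t)>0$. Lemma 5 then provides $m$ with $t\ge2^{-m}$ and $G(q_{\rm halt},t)>-2^{-12(m+1)}$. By Lemma 4, $\mathcal M$ halts. ∎

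## 5 Conclusion

With three clocks, undecidability of reachability for cdPTAs needs neither an exact numerical comparison nor an unbounded time horizon. It holds for almost-sure reachability, and it survives a gap between 1 and $\varepsilon$. With a deadline, the strict threshold problem is undecidable for a single clock that records only the latest delay.

We have not settled almost-sure reachability or approximation for two clocks, nor the non-strict threshold problem for the class of Theorem 2. Theorem 1 uses probabilities that approach 0, so it is compatible with the conjecture of [12] for probabilities bounded away from 0. Both constructions also allow arbitrarily many moves in one time unit.

## References

1. S. Akshay, P. Bouyer, S. N. Krishna, L. Manasa, A. Trivedi. Stochastic timed games revisited. *MFCS*, 2016.
2. R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.
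3. N. Basset, E. Asarin. Thin and thick timed regular languages. *FORMATS*, 2011.
4. T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, J. Worrell. On reachability for hybrid automata over bounded time. *ICALP*, 2011.
5. A. Condon, R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
6. R. Freivalds. Probabilistic two-way machines. *MFCS*, 1981.
7. M. Kwiatkowska, G. Norman, R. Segala, J. Sproston. Automatic verification of real-time systems with discrete probability distributions. *Theoretical Computer Science* 282(1), 2002.
8. M. Lohrey, B. Steinberg, G. Zetzsche. Rational subsets and submonoids of wreath products. *Information and Computation* 243, 2015.
9. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
10. J. Ouaknine, A. Rabinovich, J. Worrell. Time-bounded verification. *CONCUR*, 2009.
11. T. Quartz, I. O. Shevchenko, H. De Sterck, J. Liu. Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562, 2026.
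12. J. Sproston. Probabilistic timed automata with clock-dependent probabilities. *RP*, 2017; arXiv:1707.04507. Journal version: *Fundamenta Informaticae* 178, 101–138, 2021.
13. J. Sproston. Probabilistic timed automata with one clock and initialised clock-dependent probabilities. *Logical Methods in Computer Science* 17(4), 2021.
14. J. Sproston. Clock-dependent probabilistic timed automata with one clock and no memory. Springer, 2024. doi:10.1007/978-981-96-0617-7_5.

## A Proof of Proposition 1

The program guesses a computation without checking its zero tests. It leaves a mark at each test, and separate passes must cancel those marks. The idea of checking a computation by cancellation across passes is used for wreath products in [8]. Here the marks are summands of a single rational number, and prime valuations keep them apart.

### A.1 Reduction to integer counters

We first construct a finite graph $Z$, with a source and a sink, that acts on two integer counters. Each arc either adds a vector in $\mathbb Z^2$ or tests that one counter is 0. A path from the source to the sink is *valid* if, starting from $(0,0)$, all its tests hold.

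Encode the counter values $a,b$ of $\mathcal M$ by $N=2^a3^b$. A transition on the counter with prime $p$ becomes one or more rules of the form $ci+r\mapsto c'i+r'$, where $i$ ranges over $\mathbb N$:

- an increment becomes $i\mapsto pi$;
- a decrement becomes $pi\mapsto i$;
- a zero check becomes the rules $pi+r\mapsto pi+r$ for $0<r<p$.

In $Z$, a rule is implemented by the following steps.

1. Add $(-r,r')$.
2. Add $(-c,c')$ any number of times, and then test the first counter.
3. Add $(1,-1)$ any number of times, and then test the second counter.

From $(N,0)$, both tests can be satisfied exactly when the rule applies to $N$. The result is then $(N',0)$, where $N'$ is the image of $N$ under the rule.

Connect these pieces according to the control graph of $\mathcal M$, with sink $q_{\rm halt}$. Before $q_{\rm init}$, place a prefix that tests both counters and then adds $(1,0)$. Then $Z$ has a valid path if and only if $\mathcal M$ halts.

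### A.2 The affine program

For $a,b,k\in\mathbb Z$, write $[a,b,k]=4^a9^b30^k$. The valuations of this number at the primes 2, 3 and 5 are $2a+k$, $2b+k$ and $k$. They determine $a,b,k$, and all three have the parity of $k$. We call $[a,b,k]$ *even* or *odd* according to that parity.

We describe the program in terms of a *cursor* $g$, initially $[0,0,0]$, and a *total* $\Sigma$, initially 0. The program value is $\xi=\Sigma/g$. *Moving by $h$* multiplies the cursor by $h$, and is the map $\xi\mapsto\xi/h$. Adding the cursor to the total, or subtracting it, is the map $\xi\mapsto\xi\pm1$. The parity of the cursor is kept in the vertices of the program. To *reposition* is to make any number of moves by $[\pm1,0,0]$, $[0,\pm1,0]$ and $[0,0,\pm2]$.

Let $K$ be an even integer greater than twice the absolute value of every entry of a vector in $Z$. The program has three phases.

1. Make any number of moves, each either by $[0,0,2]$ or by $[0,b,K]$ for some vector $(a,b)$ of $Z$. After a move by $[0,0,2]$, the cursor may be added to the total once.
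2. Do the same, with $[a,0,K]$ in place of $[0,b,K]$.
3. Follow a path of $Z$ from the source to the sink. On a vector $(a,b)$, move by $[a,b,K]$. On a test, move by $[0,0,1]$ or $[0,0,2]$, and then subtract the cursor from the total. This move is chosen to make the cursor even for a test of the first counter, and odd for a test of the second.

Between phases 1 and 2, the program repositions and then moves by $[0,0,-1]$. Between phases 2 and 3, it repositions and then moves by $[0,0,1]$. After phase 3, an identity arc leads to the final vertex. A path through the program is a solution exactly when its final total is 0.

### A.3 Correctness

Call a finite set of numbers $[a,b,k]$ a *chain* if it can be listed so that all three valuations strictly increase. For each $p\in\{2,3,5\}$, the valuation $v_p$ of the sum of a non-empty chain equals that of its first element.

**Lemma 6.** *Let $P,Q,R$ be chains, with all elements of $P$ even and all elements of $Q$ odd. If $\sum P+\sum Q=\sum R$, then $R=P\cup Q$.*

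*Proof.* We use induction on $|R|$. If $R$ is empty, then so are $P$ and $Q$, because their elements are positive.

Otherwise, let $g$ be the first element of $R$. Suppose that $g$ is even; the odd case is symmetric. Fix $p\in\{2,3,5\}$. The valuation $v_p(\sum P)$ is even or infinite, and $v_p(\sum Q)$ is odd or infinite. They are not both infinite, so they differ. Therefore
$$v_p(g)=v_p\big(\textstyle\sum R\big)=\min\big\{v_p(\sum P),\,v_p(\sum Q)\big\}.$$
By parity, the minimum is $v_p(\sum P)$. Thus $P$ is non-empty, and its first element has the same three valuations as $g$. That element is $g$. Remove it from $P$ and $R$, and apply the induction hypothesis. ∎

*Proof (of Proposition 1).* Suppose that the program has a solution. Within each phase, every move strictly increases all three valuations, and a move separates any two changes of the total. So the numbers added in phases 1 and 2 form chains $P$ and $Q$, and those subtracted in phase 3 form a chain $R$.

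The elements of $P$ are even and share their first coordinate. The elements of $Q$ are odd and share their second coordinate. By Lemma 6, the cursor therefore has the same first coordinate at all tests of the first counter in phase 3. Likewise, it has the same second coordinate at all tests of the second counter.

During phase 3, these two coordinates differ from the counters of $Z$ by constants. Hence each counter has the same value at all of its tests. The path begins by testing both counters while they are 0, so all its tests hold. The path is valid, and $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts, and use a valid path in phase 3. Reposition so that phase 2 starts at $[0,0,-1]$ and phase 3 starts at $[0,0,0]$. The even numbers subtracted in phase 3 then have first coordinate 0, and the odd ones have second coordinate 0.

Phase 1 can add exactly the even numbers. Consider a segment of the path that ends with a test of the first counter, and begins just after the previous such test or at the source. The moves made for the tests in this segment multiply to $[0,0,2j]$ for some $j\ge1$. Phase 1 copies the vector moves of the segment with their first coordinates replaced by 0, makes $j$ moves by $[0,0,2]$, and adds the cursor. In the same way, starting from $[0,0,-1]$, phase 2 can add exactly the odd numbers.

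The final total is then 0. All additions precede all subtractions, so the total is never negative. The cursor is positive, so $\xi$ is never negative either. ∎
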